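# Gate-by-Gate Resolution Limits of Quantum Signal Processing Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum signal processing calibration repeats a gate of swap angle $\theta$ a total of $d$ times and sweeps one $Z$-rotation angle. It was designed to tolerate drift of the gate along the circuit. We ask whether the same sweep can measure that drift, gate by gate. For the periodic circuit, the Cramér–Rao bound of this task is $(\sec\theta+\tan\theta)^{2d}$ up to polynomial factors, so resolution is lost shortly after $d\approx1/\theta$. A fixed linear chirp of the $Z$ angles keeps the bound below an absolute constant up to $d\approx1/\theta^2$, with no additional gates. No pattern goes substantially further: the best exponential rate over all patterns is exactly $2\log\sec\theta$ per gate. It is approached by sawtooth patterns, whose rates we compute in closed form.

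## 1 Introduction

Calibration by coherent amplification treats the $d$ copies of a gate in a circuit as identical. In hardware, pulse tails and slow transients can make the $j$-th copy differ from the first. Dong, Gross and Niu [1, 2] introduced quantum signal processing calibration (QSPC) to estimate a swap angle in spite of drift. They interleave the gate with a $Z$ rotation, sweep its angle, and Fourier transform the response. When $d\theta\ll1$ there are $d$ significant Fourier coefficients, one per gate, and their estimators average over them.

One could instead keep the coefficients apart. *Up to what depth does the sweep resolve the individual gates, and which $Z$ angles resolve them best?* We answer this at the level of the Cramér–Rao lower bound (CRLB). The authors of [1] leave open whether layer-dependent angles help under inhomogeneous drift. For the task of measuring the drift they help exponentially, and we determine by how much.

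### 1.1 Main results

On the single-excitation subspace, let the $j$-th FsimGate be

$$
U_j=\begin{pmatrix}e^{-i\varphi_j}\cos\theta_j&-ie^{i\chi_j}\sin\theta_j\\-ie^{-i\chi_j}\sin\theta_j&e^{i\varphi_j}\cos\theta_j\end{pmatrix}.
$$

The angles depend on the position $j$ and are the same in every shot. A *pattern* $\psi\in\mathbb R^d$ defines the circuit

$$
V(\omega)=e^{i(\omega+\psi_d)Z}U_d\cdots e^{i(\omega+\psi_1)Z}U_1 .
$$

The periodic circuit of [1] is $\psi=0$. As in [1], we use the grid $\omega=k\pi/(2d-1)$, $0\le k\le2d-2$, and measure $Z$. To the two inputs $|+_\ell\rangle,|i_\ell\rangle$ of [1] we add $|0_\ell\rangle$. Shots are divided equally among these settings.

**Problem 1 (Resolving the drift).** With all $3d$ angles unknown, infer every $\theta_j$ and every sequential phase difference $\Delta_j=\varphi_j+\varphi_{j+1}+\chi_{j+1}-\chi_j$.

**Definition 2 (Resolution cost).** The cost $\mathcal K_d(\psi)$ is the total number of shots times the largest CRLB among the quantities $\theta_j$ and $\sin\theta\cdot\Delta_j$. Unless stated otherwise, it is evaluated at a drift-free point $(\theta_j,\varphi_j,\chi_j)=(\theta,\varphi,\chi)$.

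The weight $\sin\theta$ reflects that a phase is seen only through a swap amplitude. Throughout, $d\ge2$ and $0<\theta\le\pi/4$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Theorem 3 (Periodic circuit).**

$$
d^{-4}(\sec\theta+\tan\theta)^{2d}\lesssim\mathcal K_d(0)\lesssim d^{5}(\sec\theta+\tan\theta)^{2d}.
$$

The lower bound persists if each shot uses an arbitrary, adaptively chosen $\omega$, input and measurement. With $d^{-6}$ in place of $d^{-4}$, it persists when the swap angles are known.

The cause is a spectral gap. One period rotates the Bloch sphere by $2\sigma$, where $\cos\sigma=\cos\theta\cos(\omega-\varphi)$. To first order, the experiment senses the mean of the drift and its Fourier component at frequency $2\sigma$. No choice of $\omega$ brings this frequency below $2\theta$.

For odd $p$, define the *sawtooth* pattern $\psi^{(p)}_j=\pi j/p$. Angles matter only modulo $\pi$, so $p=1$ is the periodic circuit. When $p$ is the odd number in $\{d,d+1\}$, we call the pattern the *chirp*.

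**Theorem 4 (Chirp).** The chirp has cost $\mathcal K_d\lesssim\sec^{4d}\theta$.

In particular, its cost is $O(1)$ when $d\theta^2\le1$. Each swap angle then has, up to a constant, the CRLB it would have if every shot were spent on that one gate alone.

**Theorem 5 (Limit for every pattern).** For every pattern, and at arbitrary phases $\varphi_j,\chi_j$,

$$
\mathcal K_d(\psi)\gtrsim\frac{\theta\,\sec^{2d}\theta}{(1+d\theta^2)^2}.
$$

This persists for adaptively chosen $\omega$ and inputs. If arbitrary measurements are also allowed, the cost is still $\gtrsim(1+d\theta)^{-2}\sec^{4d/3}\theta$.

**Theorem 6 (Optimal rate).** For fixed $\theta$ and odd $p$,

$$
\lim_{d\to\infty}\frac1d\log\mathcal K_d(\psi^{(p)})=\frac2p\operatorname{arcosh}(\sec^p\theta).
$$

Moreover,

$$
\lim_{d\to\infty}\frac1d\log\inf_\psi\mathcal K_d(\psi)=2\log\sec\theta .
$$

The best pattern therefore saves a factor $(1+\sin\theta)^{2d+o(d)}$ over the periodic circuit. The table gives the small-$\theta$ behaviour.

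| Pattern | Exponential rate per gate | Depths with cost polynomial in $1/\theta$ |
|---|---|---|
| Periodic | $\sim2\theta$ | $d=O(\theta^{-1}\log\theta^{-1})$ |
| Chirp | $\Theta(\theta^2)$ | $d=O(\theta^{-2}\log\theta^{-1})$ |
| Best possible | $\sim\theta^2$ | $d=O(\theta^{-2}\log\theta^{-1})$ |

Our last result covers phase drifts of any size. It also shows that the scale $1/\theta^2$ comes from sweeping only one angle.

**Theorem 7 (Random angles).** Evaluate the cost at $\theta_j=\theta$ and any fixed phases $\varphi_j,\chi_j$.

1. Let $d\theta^2\le1/2$. A uniformly random pattern has cost $O(1)$ with probability at least $1-28d\,e^{-c/(d\theta^2)}$, for an absolute $c>0$.
2. If a fresh uniform pattern is drawn and recorded in every shot, the cost is $O(1)$ at every depth.

### 1.2 Background and related works

The closest calibration result is that of Dong, Kang and Niu [3]. They learn the phases of a pulse by sweeping its amplitude, and observe that an incomplete sweep is ill-conditioned. In QSPC the swap angle cannot be swept, and the gap arises although $\omega$ covers its full period. Drift between runs is studied in [4].

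The circuit is an $\mathrm{SU}(2)$ nonlinear Fourier transform [5]. The measured Bloch vector is its reflection coefficient, viewed on the Riemann sphere. Inversion is known to be stable when the diagonal entry is outer and bounded away from zero [6, 7, 8]. Reference [7] also gives local Lipschitz estimates without outerness and shows that uniform continuity fails. The dependence of conditioning on the QSP branch is examined in [9].

In this language, Theorems 3 and 6 give the exact exponential growth of the inverse Jacobian at a constant sequence, and its minimum over all sequences of a given constant modulus. We know of no earlier determination of either rate.

Several ingredients are borrowed. The trace identity in Lemma 9, and its proof by cyclic symmetry, come from the theory of electric quantum walks [10]. The nearly invisible drifts in Lemma 10 are differences of Dolph–Chebyshev windows [11]. Exponential ill-conditioning caused by a missing frequency band is classical [12]. So is spreading an excitation with random or quadratic phases [13, 14]. Theorem 7(2) is close in spirit to the use of recorded Pauli twirls in [15].

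### 1.3 Discussion and open questions

These are local Cramér–Rao statements for a noiseless circuit and a repeatable drift. We do not analyze a finite-sample estimator. The depth is fixed, as in [3], and the lower bounds do not apply to protocols that also run truncated circuits.

Two quantitative questions remain. With arbitrary measurements, our bounds place the optimal rate between $\frac43\log\sec\theta$ and $2\log\sec\theta$. Also, the prefactors in Theorem 6 depend on $p$ and $\theta$, whereas Theorems 3–5 are uniform. It would be useful to know the best period at a given finite depth.

## 2 Preliminaries

### 2.1 The circuit as a matrix polynomial

Put $z=e^{2i\omega}$, $D=D(z)=\operatorname{diag}(1,z)$, and

$$
\alpha_j=\chi_j+\varphi_j+2\sum_{k<j}(\varphi_k-\psi_k),\qquad
\gamma=\sum_{k\le d}(\varphi_k-\psi_k),\qquad
C_j=e^{i\alpha_jZ/2}e^{i\theta_jX}e^{-i\alpha_jZ/2}.
$$

Moving the $\omega$-independent $Z$ rotations to the right gives

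$$
V^\dagger=e^{-id\omega}G(z)e^{i\gamma Z},\qquad G=C_1D\,C_2D\cdots C_dD .
$$

The polynomial $G$ is unitary on the unit circle, and $\det G=z^d$. The measured observable is $N=GZG^{-1}$, which has Fourier modes between $-(d-1)$ and $d-1$.

The variables $\theta_j,\alpha_j,\gamma$ can be varied independently, and $N$ does not depend on $\gamma$. A *drift direction* is a vector $x=(\delta\theta_j,\delta\alpha_j)_j\in\mathbb R^{2d}$, and $\delta$ denotes the derivative along it. Since $\alpha_{j+1}-\alpha_j=\Delta_j-2\psi_j$, its relevant size is

$$
\|x\|_*=\max\Big\{\max_j|\delta\theta_j|,\ \sin\theta\max_{j<d}|\delta\alpha_{j+1}-\delta\alpha_j|\Big\}.
$$

### 2.2 Fisher information

We identify traceless Hermitian matrices with Bloch vectors and use the norm $|T|^2=\frac12\operatorname{tr}T^\dagger T$. We write $\|T\|$ for the normalized $L^2$ norm on the circle. Decompose

$$
\Lambda:=G^{-1}\delta G=i\mu Z+E,
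$$

where $\mu$ is real on the circle and $E$ is off-diagonal. Then $|\delta N|=2|E|$.

An input with Bloch vector $v$ has Fisher information $(v\cdot\delta N)^2/(1-(v\cdot N)^2)$ along $x$, read as zero for a deterministic outcome. This is at least $(v\cdot\delta N)^2$. It is at most $|\delta N|^2$, because $\delta N\perp N$. The three inputs form an orthonormal basis, and the grid integrates $|\delta N|^2$ exactly. Hence the information per shot lies between $\frac43\|E\|^2$ and $4\|E\|^2$, and

$$
\mathcal K_d(\psi)\asymp\sup_x\frac{\|x\|_*^2}{\|E\|^2},\qquad \sup_{|z|=1}|E|^2\le(2d-1)\|E\|^2. \tag{1}
$$

With any input and measurement, one shot carries information at most $4|\delta V|^2$ [16]. Here $|\delta V|=|\Lambda|$ when $\delta\gamma=0$. Information adds over adaptively chosen shots. Thus a direction with $\sup|\delta V|\lesssim1$ forces cost $\gtrsim\|x\|_*^2$ for every adaptive scheme. For $Z$ readout, $\sup|E|\lesssim1$ suffices.

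Adding an affine function of $j$ to $\alpha_j$ only rotates $z$ and multiplies $G$ on both sides by constant diagonal unitaries. The ratio in (1) is unchanged, so at a drift-free point we may take $\varphi=\chi=0$.

The following lemma extracts the angles from estimates that hold up to $Z$ rotations.

**Lemma 8.** Let $\lambda_0=0$ and $\lambda_1,\dots,\lambda_d\in\mathbb R$, and put

$$
W_j=C_j^{-1}\delta C_j+i\lambda_{j-1}C_j^{-1}ZC_j-i\lambda_jZ .
$$

Suppose the off-diagonal part of $W_j$ has norm at most $\rho$ for $j\le d$, and its diagonal part has norm at most $\rho/\sin2\theta$ for $j<d$. Then $\|x\|_*+\sin\theta\,|\delta\alpha_1|\lesssim\rho$.

*Proof.* With $X_j=e^{i\alpha_jZ/2}Xe^{-i\alpha_jZ/2}$,

$$
C_j^{-1}\delta C_j=i\,\delta\theta_jX_j+\tfrac i2\,\delta\alpha_j\,(C_j^{-1}ZC_j-Z). \tag{2}
$$

Put $s_j=\frac12\delta\alpha_j+\lambda_{j-1}$ and $t_j=\frac12\delta\alpha_j+\lambda_j$. In an orthonormal basis whose first element is $X_j$ and whose third is $Z$, the matrix $W_j/i$ has coordinates

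$$
(\delta\theta_j,\ s_j\sin2\theta,\ s_j\cos2\theta-t_j).
$$

So $|\delta\theta_j|\le\rho$ and $|s_j|\sin2\theta\le\rho$, and $|t_j|\sin2\theta\le2\rho$ for $j<d$. Finally, $\delta\alpha_{j+1}-\delta\alpha_j=2(s_{j+1}-t_j)$ and $\delta\alpha_1=2s_1$. ∎

### 2.3 Notation

The matrix units are $\mathsf e_{kl}$, and $T_n$ is the Chebyshev polynomial of the first kind. For $2\times2$ matrices, the adjugate $\operatorname{adj}T=(\operatorname{tr}T)I-T$ reverses products and preserves the operator norm. For a given period $p$ we put

$$
\eta=\cos^p\theta,\qquad \tau=\frac{1+\sqrt{1-\eta^2}}{\eta},\qquad \mathcal A=\{e^{2i\sigma}:\sigma\in\mathbb R,\ |\cos\sigma|\le\eta\}.
$$

Thus $\log\tau=\operatorname{arcosh}(\sec^p\theta)$, and $\tau=\sec\theta+\tan\theta$ when $p=1$. The polynomial inequalities we need are in Appendix A.

## 3 Analytical structure of sawtooth circuits

### 3.1 One period

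For the sawtooth, $\alpha_j=-\pi j(j-1)/p$. Since $p$ is odd, $C_{j+p}=C_j$. Let $M=C_1D\cdots C_pD$, and let $\mathcal R$ be the map $T\mapsto MTM^{-1}$ on traceless matrices.

**Lemma 9.** We have $\operatorname{tr}M=\eta(1+z^p)$ and $\det M=z^p$. The spectral radius of $M(z)$ is at least $1/\tau$ for every $z$. For $|z|=1$, the map $\mathcal R$ is unitary with eigenvalues $1,u,u^{-1}$, where $u\in\mathcal A$ and

$$
u+2+u^{-1}=\eta^2(z^p+2+z^{-p}). \tag{3}
$$

*Proof.* With $\zeta=e^{2\pi i/p}$ we have $M=\prod_{j=1}^p e^{i\theta X}D(\zeta^jz)$. Replacing $z$ by $\zeta z$ permutes the factors cyclically. So the trace contains only the powers $z^0$ and $z^p$, and both coefficients are $\cos^p\theta$.

The eigenvalues $a,b$ of $M$ therefore satisfy $a+b=\eta(1+ab)$. If $|a|<1/\tau$, then

$$
|b|=\Big|\frac{\eta-a}{1-\eta a}\Big|\ge\frac{\eta-|a|}{1-\eta|a|}>\frac1\tau,
$$

because $t\mapsto(\eta-t)/(1-\eta t)$ is decreasing and fixes $1/\tau$. Equation (3) follows from $u=a/b$. ∎

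Let $d=mp$, so that $G=M^m$. Split $x$ into blocks $x^{(0)},\dots,x^{(m-1)}\in\mathbb R^{2p}$. Let $\mathcal T(z)$ send a direction for one block to $\delta M\,M^{-1}$. The product rule gives

$$
\Lambda=\sum_{k=0}^{m-1}\mathcal R^{k-m}\,\mathcal Tx^{(k)}. \tag{4}
$$

Other depths are handled by the inequality

$$
\mathcal K_d(\psi^{(p)})\lesssim\mathcal K_{d'}(\psi^{(p)})\qquad(d\le d'). \tag{5}
$$

Indeed, the phases $\alpha_j$ of the last $d$ gates of the longer circuit differ from those of the shorter circuit by an affine function of $j$. If only those gates are perturbed, the earlier ones cancel in $G^{-1}\delta G$.

### 3.2 Nearly invisible drifts

**Lemma 10.** For $d=mp$ with $m\ge2$, there is a direction with $\sup|\Lambda|\le2$ and $\max_j|\delta\theta_j|\ge\tau^{m-2}/m^2$.

*Proof.* The expression

$$
c(u)=\sum_{k=0}^{m-1}c_ku^k=(u-1)\,u^{(m-2)/2}\,T_{m-2}\Big(\frac{u^{1/2}+u^{-1/2}}{2\eta}\Big)
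$$

is a real polynomial. It vanishes at $1$ and has modulus at most $2$ on $\mathcal A$.

Let $x_0$ be a unit change of the first swap angle in a block, and take $x^{(k)}=c_kx_0$. Then $|\mathcal Tx_0|=1$ and $\Lambda=\mathcal R^{-m}c(\mathcal R)\mathcal Tx_0$. Lemma 9 gives $|\Lambda|\le2$. On the other hand,

$$
\tfrac12m^2\max_k|c_k|\ge c'(1)=T_{m-2}(1/\eta)\ge\tfrac12\tau^{m-2}. \qquad ∎
$$

The case $p=1$ proves the lower bound of Theorem 3.

For known swap angles, let $x_0$ be the change $\delta\alpha=1/\sin\theta$, which also has $|\mathcal Tx_0|=1$. Since $\sum_kc_k=0$, some difference $|c_{k+1}-c_k|$ is at least $\max_k|c_k|/d$. This gives the version with $d^{-6}$.

### 3.3 The matching bound for the periodic circuit

*Proof of the upper bound in Theorem 3.* Let $C=e^{i\theta X}$. The symmetrized period is

$$
S=C^{1/2}e^{-i\omega Z}C^{1/2}=\cos\sigma\,I+i\sin\sigma\,\xi,\qquad \xi=\xi_xX+\xi_zZ,
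$$

where $\cos\sigma=\cos\theta\cos\omega$ with $0<\sigma<\pi$, and

$$
\xi_x=\frac{\sin\theta\cos\omega}{\sin\sigma},\qquad \xi_z=-\frac{\sin\omega}{\sin\sigma}.
$$

Put $a_j=\delta\theta_j$ and $b_j=-\sin\theta\,\delta\alpha_j$. Then $\delta C_j=iC^{1/2}(a_jX+b_jY)C^{1/2}$. Conjugating $\Lambda/i$ by $C^{1/2}e^{-i\omega Z}$ gives

$$
y=\sum_jS^{j-d}(a_jX+b_jY)S^{d-j}.
$$

The map $T\mapsto S^{-1}TS$ fixes $\xi$ and rotates the plane with ordered basis $(\xi_zX-\xi_xZ,\ Y)$ by $2\sigma$. Set

$$
s=\sum_ja_j,\qquad \hat a=\sum_ja_je^{2i\sigma(d-j)},\qquad \hat b=\sum_jb_je^{2i\sigma(d-j)},\qquad w=\xi_z\hat a+i\hat b.
$$

Then $y=\xi_xs\,\xi+\operatorname{Re}w\,(\xi_zX-\xi_xZ)+\operatorname{Im}w\,Y$.

In this frame $Z$ becomes $\cos\theta\,Z+\sin\theta\,Y$. So $|E|^2=y_1^2+y_2^2$, where $y_1,y_2$ are the components of $y$ along $X$ and $\cos\theta\,Y-\sin\theta\,Z$:

$$
\begin{aligned}
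y_1&=\big[s+\xi_z^2(\operatorname{Re}\hat a-s)\big]-\xi_z\operatorname{Im}\hat b,\\
y_2&=\big[\cos\theta\operatorname{Re}\hat b-\xi_x\sin\theta\operatorname{Im}\hat b\big]+\xi_z\big[\cos\theta\operatorname{Im}\hat a+\xi_x\sin\theta(\operatorname{Re}\hat a-s)\big].
\end{aligned}
$$

Replacing $\omega$ by $-\omega$ changes only the sign of $\xi_z$. Each of the four displayed terms is therefore bounded by $\varepsilon_\infty=\sup|E|$.

At $\omega=0$ we get $|s|\le\varepsilon_\infty$. The first line then bounds $\xi_z^2\operatorname{Re}\hat a$ and $\xi_z\operatorname{Im}\hat b$. The second line bounds $\xi_z\operatorname{Re}\hat b$ and $\xi_z^2\operatorname{Im}\hat a$. Since $|\xi_z|\ge|\sin\omega|$,

$$
\sin^4\omega\,(|\hat a|^2+|\hat b|^2)\lesssim\varepsilon_\infty^2 .
$$

The function $|\hat a|^2+|\hat b|^2$ is a polynomial of degree at most $2d-2$ in $\cos\sigma$. Four applications of Lemma 14(c) bound it by $O(d^4\varepsilon_\infty^2)$ for $|\cos\sigma|\le\cos\theta$. Lemma 14(a) extends this to all real $\sigma$ with an extra factor $\tau^{2d}$. Parseval's identity and (1) give

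$$
\sum_j(a_j^2+b_j^2)\lesssim d^5\tau^{2d}\|E\|^2. \qquad ∎
$$

## 4 Resolving the drift beyond the periodic limit

### 4.1 Chirped angles

The next estimate has no explicit dependence on $d$.

**Lemma 11.** Let the phases $\alpha_j$ be arbitrary. Suppose a matrix function $\Phi$ is analytic on the closed unit disk, has operator norm at most $\beta$ on the circle, and satisfies $\operatorname{tr}(\Phi G)=1$. Then

$$
\|x\|_*+\sin\theta\,|\delta\alpha_1|\lesssim\beta^2\|E\|.
$$

*Proof.* Note that $\beta\ge1/2$.

*The unmeasured component.* The function

$$
\operatorname{tr}(\Phi\,\delta G\,Z)=i\mu+\operatorname{tr}(\Phi GEZ)
$$

is analytic. So the negative Fourier modes of $\mu$ have norm at most $2\beta\|E\|$. Since $\mu$ is real, the same holds for its positive modes. If $\mu_0$ is its mean, then $\Lambda_0=\Lambda-i\mu_0Z$ satisfies $\|\Lambda_0\|\lesssim\beta\|E\|$.

*Partial products.* Write $G=AB$ with $A=C_1D\cdots C_jD$. Put

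$$
\Gamma_j=A^{-1}\delta A,\qquad \Gamma'=(\delta B-i\mu_0BZ)B^{-1},
$$

so that $\Gamma_j+\Gamma'=B\Lambda_0B^{-1}$. The matrix $\Gamma'$ is traceless. Hence $(\operatorname{adj}B)\Gamma'=-\operatorname{adj}(\Gamma'B)$ is a polynomial.

The matrix $J=B\Phi A$ has trace $1$, so $J+\operatorname{adj}J=I$. Therefore

$$
\Gamma_j=B\Phi\,\delta A-(\operatorname{adj}A)(\operatorname{adj}\Phi)(\operatorname{adj}B)\Gamma'+(\operatorname{adj}J)B\Lambda_0B^{-1}.
$$

The first two terms are analytic. The third has norm $O(\rho)$, where $\rho=\beta^2\|E\|$. Since $\Gamma_j$ is anti-Hermitian on the circle, it is within $O(\rho)$ of its mean $\overline\Gamma_j$.

*Single gates.* We have $\Gamma_0=0$ and

$$
D\Gamma_jD^{-1}=C_j^{-1}\Gamma_{j-1}C_j+C_j^{-1}\delta C_j. \tag{6}
$$

The right side is within $O(\rho)$ of a constant. The off-diagonal entries of $D\overline\Gamma_jD^{-1}$ are multiples of $z^{\pm1}$, so they must be $O(\rho)$. Thus $\|\Gamma_j-i\lambda_jZ\|\lesssim\rho$ for some real $\lambda_j$, with $\lambda_0=0$. Substituting in (6) gives $|W_j|\lesssim\rho$, and Lemma 8 applies. ∎

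**Corollary 12.** For arbitrary phases, the map $x\mapsto\delta N$ is injective.

*Proof.* The entries of $G$ have no common zero, since $\det G=z^d$ and $\operatorname{tr}G(0)=\cos^d\theta$. Bézout's identity gives a polynomial $\Phi$ to which Lemma 11 applies. ∎

*Proof of Theorem 4.* By (5) we may assume that $d=p$ is odd, at the price of a factor $\sec^4\theta\le4$. Lemma 9 says $\eta^{-1}\operatorname{tr}G-\det G=1$. So Lemma 11 applies with

$$
\Phi=\eta^{-1}I-\tfrac12\operatorname{adj}G,\qquad \beta=\sec^d\theta+\tfrac12 .
$$

By (1), $\mathcal K_d\lesssim\beta^4$. ∎

### 4.2 Random angles

*Proof of Theorem 7(1).* A common shift of the $\alpha_j$ does not change $G_{11}$, so we may take them independent and uniform. For fixed $|z|=1$,

$$
\sec^d\theta\;GD^{-d}=\prod_{j=1}^d\big(I+i\tan\theta\,D^{j-1}X_jD^{1-j}\big).
$$

The partial products form a martingale. Its increments are $O(\theta)$, since $\sec^d\theta\le2$. By Azuma's inequality, $P=\sec^d\theta\,G_{11}-1$ exceeds $1/4$ in modulus at $z$ with probability at most $4e^{-c/(d\theta^2)}$.

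Take a union bound over $7d$ equally spaced points. On the good event, Bernstein's inequality gives $|P|\le1/2$ on the circle, and hence on the disk. Apply Lemma 11 with $\Phi=\mathsf e_{11}/G_{11}$ and $\beta=4$. ∎

*Proof of Theorem 7(2).* Now $G=\prod_jC_jD_j$, where $D_j=D(z_j)$ and the $z_j$ are independent and uniform. The cost formula in (1) holds with norms averaged over all $z_j$.

Write $G=A_jB_j$ with the cut after $D_j$, and put $N_j=B_jZB_j^{-1}$. Then

$$
A_j^{-1}\delta N\,A_j=[\Gamma_j,N_j]+\delta N_j .
$$

By (6), the mean of $\Gamma_j$ is diagonal, say $i\lambda_jZ$. Averaging over $z_1,\dots,z_j$ shows that $H_j=[i\lambda_jZ,N_j]+\delta N_j$ has norm at most $2\|E\|$. With $n_j=D_jN_jD_j^{-1}$,

$$
[W_j,n_j]=C_j^{-1}H_{j-1}C_j-D_jH_jD_j^{-1}.
$$

The law of $n_j$ is invariant under rotations about $Z$. Let $v_j$ be the second moment of its $Z$ component. Taking norms in the last identity gives

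$$
\tfrac12(1+v_j)\,|W_j^{\rm off}|^2+(1-v_j)\,|W_j^{\rm diag}|^2\le4\|E\|^2 .
$$

For $j<d$,

$$
v_j=v_{j+1}\cos^22\theta+\tfrac12(1-v_{j+1})\sin^22\theta\le1-\tfrac12\sin^22\theta.
$$

Lemma 8 now gives $\|x\|_*\lesssim\|E\|$. ∎

## 5 Lower bounding the cost of every pattern

The extreme Fourier coefficient of $N$ has size about $\theta\cos^{2d}\theta$, whatever the pattern. We construct a bounded variation of the data that changes this coefficient by the square root of its size. The relative change is exponentially large, so the swap angles must change by an exponentially large amount.

In this section $v\cdot w$ denotes the bilinear dot product.

### 5.1 Tangent vectors to polynomial curves on a sphere

**Lemma 13.** Let $r\in\{3,4\}$. Let $\nu$ be a $\mathbb C^r$-valued polynomial of degree at most $n$ such that $\nu(0)\ne0$ and $z^{-n/2}\nu$ is a real unit vector on the circle. Let $\mathcal S$ be the real space of polynomials $w$ of degree at most $n$ such that $w\cdot\nu=0$ and $z^{-n/2}w$ is real on the circle.

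1. $\dim\mathcal S=r(n+1)-(2n+1)$.
2. There is a vector $v$ with $v\cdot\nu(0)=0$ and $|v|\ge|\nu(0)|^{1/(r-1)}$ that has the following property. For every $|c|=1$, some $w\in\mathcal S$ satisfies $\sup_{|z|=1}|w|\le2$ and $|w(0)-cv|\le|\nu(0)|$.

*Proof.* Write $w^\sharp=z^n\overline w$ on the circle. Then $\nu^\sharp=\nu$ and $\nu\cdot\nu=z^n$. So $\nu$ has degree exactly $n$ and has no zeros.

(1) Choose coprime linear combinations $g_1,g_2$ of the components of $\nu$, with $\deg g_1=n$. Every polynomial of degree at most $2n$ equals $g_1w_1+g_2w_2$ with $\deg w_i\le n$: solve for $w_2$ modulo $g_1$, then divide. So $w\mapsto w\cdot\nu$ is onto, and its kernel has the stated complex dimension. The space $\mathcal S$ is the fixed space of the antilinear involution $\sharp$ on this kernel.

(2) The space $\mathcal M=\{h\in H^2(\mathbb C^r):h\cdot\nu=0\}$ is closed and invariant under multiplication by $z$. The Beurling–Lax–Halmos theorem [17] states that such a space equals $\sum_{i\le k}h_iH^2$, where $h_1,\dots,h_k$ are orthonormal at almost every point of the circle. In particular $h_i\perp z\mathcal M$.

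Each $h_i$ is pointwise orthogonal to $\overline\nu$, so $k\le r-1$. The elements $\nu_ae_b-\nu_be_a$ of $\mathcal M$, with $e_a$ the standard basis, have values at $0$ spanning an $(r-1)$-dimensional space. Hence $k=r-1$, and the vectors $h_i(0)$ are independent.

For a constant vector $e$, the function $z^ne-(\nu\cdot e)\nu$ lies in $\mathcal M$. Its second term is pointwise orthogonal to $h_i$. So $h_i\perp z^{n+l}e$ for all $l\ge1$, and $h_i$ is a polynomial of degree at most $n$.

The generalized cross product $h_1\wedge\dots\wedge h_{r-1}$ is parallel to $\nu$. As $\nu$ has no zeros, it equals $f\nu$ for a polynomial $f$. We have $|f|=1$ on the circle and $f(0)\ne0$, so $f$ is constant. Rephase $h_1$ to make $f=1$. Hadamard's inequality gives

$$
\prod_i|h_i(0)|\ge|\nu(0)|.
$$

Relabel so that $v=h_1(0)$ is the longest of these vectors.

On the circle, the matrix $(h_1,\dots,h_{r-1},\overline\nu)$ is unitary with determinant $\pm1$. The cofactor formula for its inverse yields

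$$
h_1^\sharp=\pm\,h_2\wedge\dots\wedge h_{r-1}\wedge\nu .
$$

Since $|h_i(0)|\le1$, we get $|h_1^\sharp(0)|\le|\nu(0)|$. Take $w=ch_1+\overline c\,h_1^\sharp$. ∎

### 5.2 Proof of Theorem 5

**$Z$ readout.** Apply Lemma 13 to $\nu=z^{d-1}N$, with $r=3$ and $n=2d-2$. Then $\dim\mathcal S=2d$. By Corollary 12, every $w\in\mathcal S$ equals $\delta\nu$ for some direction $x$.

Using $D\mathsf e_{12}D^{-1}=z^{-1}\mathsf e_{12}$, we find

$$
\nu(0)=\kappa\,C_1\mathsf e_{12}C_1^{-1},\qquad \kappa=-ie^{i\alpha_d}\sin2\theta_d\prod_{1<j<d}\cos^2\theta_j .
$$

Thus $|\nu(0)|\asymp\theta\cos^{2d}\theta$.

For $v\cdot\nu(0)=0$, the traceless matrix $T=\kappa^{-1}C_1^{-1}vC_1$ has $T_{21}=0$. The complex linear functionals $\ell_1(v)=T_{12}$ and $\ell_2(v)=-ie^{i\alpha_1}T_{22}$ therefore satisfy

$$
\max_i|\ell_i(v)|\asymp|v|/|\nu(0)|. \tag{7}
$$

For $v=\delta\nu(0)$ we have $T=(\delta\kappa/\kappa)\mathsf e_{12}+[C_1^{-1}\delta C_1,\mathsf e_{12}]$. By (2),

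$$
\operatorname{Re}\ell_1=2\cot2\theta\;\delta\theta_d-2\tan\theta\sum_{1<j<d}\delta\theta_j,\qquad \operatorname{Re}\ell_2=\delta\theta_1 .
$$

Both are $O(L\max_j|\delta\theta_j|)$, where $L=(1+d\theta^2)/\theta$.

Now take $v$ from Lemma 13. Choose $i$ attaining the maximum in (7), and choose $c$ with $\ell_i(cv)>0$. The resulting direction has $\sup|E|\le1$. If $|\nu(0)|$ is below a suitable absolute constant, the error $w(0)-cv$ is negligible, and

$$
L\max_j|\delta\theta_j|\gtrsim|\nu(0)|^{\frac1{r-1}-1}. \tag{8}
$$

Otherwise a unit change of $\theta_1$ already satisfies (8). Squaring (8) with $r=3$ proves the first claim.

**Arbitrary measurements.** Take $\nu=GD^{-1}e^{i\gamma Z}$ in the basis $I,iX,iY,iZ$. Now $r=4$, $n=d-1$, and $\dim\mathcal S=2d+1$. The map $(x,\delta\gamma)\mapsto\delta\nu$ is injective by Corollary 12, hence onto $\mathcal S$. Also $|\delta V|=|\delta\nu|$ on the circle.

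With $C'=C_de^{i\gamma Z}$,

$$
\nu(0)=\kappa\,C_1\mathsf e_{11}C',\qquad \kappa=\prod_{1<j<d}\cos\theta_j .
$$

For $v\cdot\nu(0)=0$, the matrix $T=\kappa^{-1}C_1^{-1}vC'^{-1}$ has $T_{22}=0$. So the three functionals $T_{11}$, $-ie^{i\alpha_1}T_{21}$ and $-ie^{-i\alpha_d}T_{12}$ satisfy (7). At $v=\delta\nu(0)$,

$$
T=(\delta\kappa/\kappa)\mathsf e_{11}+C_1^{-1}\delta C_1\,\mathsf e_{11}+\mathsf e_{11}\,\delta C'\,C'^{-1}.
$$

The real parts of the three functionals are then $\delta\kappa/\kappa$, $\delta\theta_1$ and $\delta\theta_d$. The same argument gives (8) with $L=1+d\theta$ and $|\nu(0)|\asymp\cos^d\theta$, for a direction with $\sup|\delta V|\le2$. This proves the second claim. ∎

## 6 Attaining the optimal rate

*Proof of Theorem 6.* Fix $p$ and $\theta$, and let $d=mp$. In this section, $a\preceq b$ means $a\le Km^Kb$ for some $K=K(p,\theta)$. We prove

$$
\|x\|_*\preceq\tau^m\|E\|. \tag{9}
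$$

Together with Lemma 10 and (5), this gives the first limit. The second follows from Theorem 5 and $\tau\le2\sec^p\theta$, by letting $p\to\infty$ after $d\to\infty$.

**Step 1: the part of the drift that adds coherently.** Define

$$
f=\operatorname{tr}(ZM),\qquad q=\operatorname{tr}(\Lambda M)=\sum_k\operatorname{tr}\delta M_k,
$$

where $\delta M_k$ is the variation of block $k$. Both are polynomials of degree at most $p$. On the circle, $z^{-p/2}f$ is imaginary and $z^{-p/2}q$ is real. So the nonzero roots of each are symmetric under $z\mapsto1/\overline z$.

The extreme coefficients of $f$ are $f_0=-f_p=\eta$. For arbitrary gates, both extreme coefficients of $\operatorname{tr}M$ equal $\prod_j\cos\theta_j$. Hence $q_0=q_p$.

The unmeasured component $\mu$ cancels in

$$
\Upsilon:=f\Lambda-qZ=fE-\operatorname{tr}(EM)Z .
$$

By (1), $\sup|\Upsilon|\preceq\|E\|$. The function $G\Upsilon=f\,\delta G-q\,GZ$ is a polynomial of degree at most $d+p$. By Bernstein's inequality and the maximum principle, its derivatives of order at most $p$ are $\preceq\|E\|$ on the closed disk.

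Let $z_0$ be a root of $f$ in the closed disk, of multiplicity $l$. Let $\varrho\ge1/\tau$ be the spectral radius of $M(z_0)$. Some entry $g$ of $GZ=M^mZ$ has $|g(z_0)|\ge\varrho^m/2$. Since $M(z_0)^k=O((k+1)\varrho^k)$, the derivatives of $g$ at $z_0$ of order less than $l$ are $\preceq\varrho^m$. Those of $1/g$ are therefore $\preceq\varrho^{-m}\le\tau^m$.

Modulo $(z-z_0)^l$, the product $-qg$ agrees with an entry of $G\Upsilon$. Thus

$$
|q^{(i)}(z_0)|\preceq\tau^m\|E\|\qquad(i<l).
$$

These derivatives determine $q$ within the real space of polynomials of degree at most $p$ having its two symmetries. Indeed, if they all vanish, reflection shows that $f$ divides $q$. Then $q$ is a constant multiple of $f$, and $q_0=q_p$ forces $q=0$. This space does not depend on $m$, so equivalence of norms gives

$$
\sup_{|z|=1}|q|\preceq\tau^m\|E\|. \tag{10}
$$

**Step 2: an equation for the drift on the arc.** Put

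$$
\hat x(u)=\sum_kx^{(k)}u^k,\qquad \Pi=(\mathcal R-1)(\mathcal R-u^{-1}),\qquad \mathcal L(z,u)=f\,\Pi\,\mathcal T,
$$

with $\mathcal T$ extended complex linearly. For $u\in\mathcal A$, equation (3) has $2p$ roots $z$, counted with multiplicity, all on the circle. At these roots $\Pi\mathcal R=u\Pi$, by the Cayley–Hamilton theorem. So (4) gives

$$
\mathcal L\,\hat x(u)=u^m\,\Pi(qZ+\Upsilon).
$$

Apply $\mathcal L^\dagger$ and sum over the roots. With $F(u)=\sum_z\mathcal L^\dagger\mathcal L$ and $R(u)=\sum_zq\,\mathcal L^\dagger\Pi Z$, we obtain

$$
|F(u)\hat x(u)-u^mR(u)|\preceq\|E\|\qquad(u\in\mathcal A). \tag{11}
$$

On $|z|=|u|=1$, the summands defining $F$ and $R$ are Laurent polynomials in $z$ and $u$. A power sum $\sum_zz^k$ vanishes unless $p$ divides $k$. In that case it is a polynomial in $z^p+z^{-p}$, and hence in $u+u^{-1}$ by (3). So $F$ and $R$ extend to Laurent polynomials in $u$ whose degrees are bounded independently of $m$.

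Moreover, $F$ is fixed and $R$ is a fixed linear function of $q$. Lemma 14(b) extends (11) to the whole circle with an extra factor $O(\tau^m)$. Together with (10), this gives

$$
\sup_{|u|=1}|F(u)\hat x(u)|\preceq\tau^m\|E\|. \tag{12}
$$

**Step 3: inverting $F$.** Suppose $\det F\equiv0$. Then $F\hat y=0$ for a nonzero polynomial vector $\hat y=\sum_ky^{(k)}u^k$. After multiplying by $u-1$, we may assume $\hat y(1)=0$. Since $\hat y^\dagger F\hat y=\sum_z|\mathcal L\hat y|^2$ on $\mathcal A$, we have $\mathcal L\hat y=0$ at every root of (3).

For all but finitely many $z$ on the circle, $f(z)\ne0$ and $\mathcal R$ has distinct eigenvalues. Then $\Pi$ is a nonzero multiple of the spectral projection for $u$. So the components of $\sum_k\mathcal R^k\mathcal Ty^{(k)}$ in the eigenspaces of $u$ and $u^{-1}$ vanish. The component in the eigenspace of $1$ vanishes because $\hat y(1)=0$.

The sum is therefore identically zero. Separating its anti-Hermitian and Hermitian parts shows that the real and imaginary parts of $(y^{(k)})$ are drift directions with $\Lambda=0$, at a large enough depth. One of them is nonzero, which contradicts Corollary 12.

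Hence $\det F\not\equiv0$. Multiply (12) by the adjugate of $F$ and apply Lemma 14(d) with $g=\det F$. This gives $\sup|\hat x|\preceq\tau^m\|E\|$, which implies (9). ∎

## Appendix A Polynomial inequalities

**Lemma 14.**

(a) A real polynomial of degree at most $n$ that is bounded by $1$ on $[-\eta,\eta]$ is bounded by $T_n(1/\eta)\le\tau^n$ on $[-1,1]$.

(b) If the exponents of a vector Laurent polynomial $P$ lie in an interval of length $n$, then $\sup_{|u|=1}|P|\le\sqrt2\,\tau^n\sup_{\mathcal A}|P|$.

(c) A trigonometric polynomial $P$ of degree at most $n$ satisfies $\sup|P|\le\frac\pi2(n+1)\sup|P(\omega)\sin\omega|$.

(d) Let $g$ be a fixed nonzero Laurent polynomial. There is $K=K(g)$ such that every polynomial $P$ of degree at most $n$ satisfies $\sup|P|\le K(n+1)^K\sup|gP|$ on the circle.

*Proof.* Part (a) is Chebyshev's extremal inequality [18].

For (b), apply (a) to $|P(e^{2i\sigma})|^2+|P(e^{-2i\sigma})|^2$, which is a polynomial of degree at most $2n$ in $\cos\sigma$.

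For (c), Bernstein's inequality [18] bounds the derivative of $P\sin\omega$ by $(n+1)\sup|P\sin\omega|$. This function vanishes on $\pi\mathbb Z$, and $|\sin\omega|\ge\frac2\pi\operatorname{dist}(\omega,\pi\mathbb Z)$.

For (d), it suffices to treat $g=u-a$. Divide starting from the top coefficient if $|a|\le1$, and from the bottom coefficient otherwise. Each coefficient of $P$ is then a sum of at most $n+1$ coefficients of $gP$, with weights of modulus at most $1$. ∎
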